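# The Price of Few Discriminators in Subgroup Fairness Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

The supremum Integral Probability Metric (supIPM) is the worst distributional disparity of a model over $M$ subsets of the population. Evaluating it directly takes $M$ discriminators, and Kim et al. (2026) proposed a surrogate that uses one. We determine how far this saving can go for procedures that access the model only by fitting $T$ discriminators to adaptively chosen targets. The trade-offs are worst-case over collections of $M$ subsets of rank at most $r$.

Suppose the attribute distribution is known, the subsets have mass in $[\gamma,1-\gamma]$, and there are $N$ candidate discriminators, with $\log N\gtrsim\log^2(M/\gamma\varepsilon)$. Then distinguishing perfect fairness from a gap of $\varepsilon$ takes
$$\Theta\Big(\frac{\log N}{\gamma\varepsilon^2}\,\max\Big\{1,\min\Big\{\frac MT,\frac r{\log eT}\Big\}\Big\}\Big)$$
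samples. On a fixed sample, with $M$ polynomial in $r$, the best approximation factor for supIPM is $\Theta(\min\{M/T,\sqrt r+r/T\})$. If the output must always be an upper bound, no finite factor is possible for $T<r$. For $T\ge5r$ the best such factor is of order $1+\sqrt{r(1-T/M)}$, up to a factor $\sqrt{\log(eM/r)}$.

## 1 Introduction

A model can treat each sensitive attribute fairly and still be unfair at their intersections (Kearns et al., 2018). An audit must therefore examine many overlapping subsets of the population, which costs both data and computation.

Formally, let $s\in\{0,1\}^q$ be the sensitive attributes and let $\mathcal W=\{W_1,\dots,W_M\}$ be a collection of subsets of $\{0,1\}^q$, called *subgroup-subsets*. For a model $f$ and a discriminator class $\mathcal G$, the supIPM of Kim et al. (2026) is
$$\Delta(f)=\max_{W\in\mathcal W}\ \sup_{g\in\mathcal G}\big|\mathbb E[g(f)\mid S\in W]-\mathbb E[g(f)\mid S\notin W]\big|.$$
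They address both costs. Their estimation bound depends on $M$ only through $\log M$. Their algorithm, DRAF, fits one discriminator to a learned combination of the $M$ membership indicators, using a surrogate that bounds the empirical supIPM from above.

This paper asks whether the two savings are compatible, and how accurate such a surrogate can be. We count discriminator *fits*, since even exhaustive search needs to store only one discriminator at a time.

Our contributions are the following.

1. We show that the doubly regressing bound is infinite on the collection recommended for DRAF, unless the empirical supIPM is zero (Proposition 3.1).
2. For a known attribute distribution and sufficiently large finite $\mathcal G$, we find the worst-case sample complexity of testing with $T$ fits, up to constants (Theorem 4.1). For first- and second-order marginals of uniform attributes, samples and fits trade off as $nT\asymp q^2\log N/\varepsilon^2$ (Corollary 4.2).
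3. For $M$ polynomial in the rank $r$, we find the optimal worst-case approximation factor (Theorem 5.1). It has a plateau: when $M\ge r$, using $\sqrt r$ fits is as good as using $M/\sqrt r$.
4. For outputs that are always upper bounds and $T\ge5r$, we find the optimal worst-case factor up to $\sqrt{\log(eM/r)}$ (Theorem 5.2). Saving half of the fits already costs nearly $\sqrt r$.

## 2 Related Works

Kearns et al. (2018) relate subgroup auditing to agnostic learning. Globus-Harris et al. (2022) and Deng et al. (2024) observe that alternating between groups and hypotheses can stop at a local optimum. Okoroafor (2026) proves that exact joint optimization can be NP-hard even when each side is easy. Lee et al. (2026) give a covariance surrogate that equals the subgroup gap in clustering, and optimize it by alternation. These works do not quantify what a given number of fits achieves for an explicit collection.

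The closest results are geometric. Barvinok (2014, Lemma 3.1) gives, in our language, factor $3\sqrt r$ with $4r$ fits. With randomization we reach $O(\sqrt r)$ using $\sqrt r$ fits, and show that this number is optimal up to a constant. Brieden et al. (2001) and Eisenbrand et al. (2026) study radii and containment of convex bodies with polynomially many oracle calls. Woodruff and Yasuda (2022) show that sketching a maximum of $M$ linear forms within $c\sqrt{r/\log M}$ needs $\Omega(M)$ bits. Theorem 5.2 concerns real-valued queries and remains informative when $T=(1-o(1))M$.

**Our approach.** The lower bounds hide one unfair discriminator behind the convex hull of harmless ones, following the hidden-spike idea used for radii. In Theorem 4.1 that hull is created by the sampling noise of a perfectly fair model. The upper bounds pool subsets with random weights. Equal pools are standard in sketching (Charikar et al., 2002), and our graded pools adapt precision sampling (Andoni et al., 2011). For guaranteed upper bounds, we encode omitted subsets in the linear dependencies among the others.

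## 3 Auditing with few discriminators

### 3.1 Problem setting

Throughout, $c,C,C_0$ are absolute positive constants, $|\cdot|$ is the Euclidean norm, $2\le r\le M$, and $1\le T\le M$.

Given a sample $(x_i,s_i)_{i\le n}$, write $f_i=f(x_i,s_i)$. Discriminators take values in $[-1,1]$. The *score vector* of $g$ is $z_g=(g(f_i))_{i\le n}$, and we assume these vectors form a compact set. Put
$$h(u)=\max_{g\in\mathcal G}|\langle u,z_g\rangle|,\qquad u\in\mathbb R^n.$$
If $W_m$ contains $n_m\in(0,n)$ sample points, its *contrast* $w_m\in\mathbb R^n$ equals $1/n_m$ on them and $-1/(n-n_m)$ elsewhere. The empirical supIPM is $\Delta_n=\max_m h(w_m)$. Let
$$V=\operatorname{span}\{w_m\},\qquad B=\operatorname{conv}\{\pm w_m\}.$$
The *rank* of $\mathcal W$ on the sample is $\dim V$.

A **fit** takes a target $u\in\mathbb R^n$ and returns a discriminator attaining $h(u)$, together with its score vector. An **auditor** knows the sample, $\mathcal W$ and $\mathcal G$, but learns about $f$ only through at most $T$ fits. It may be randomized, adaptive and computationally unbounded. It must work under every rule for breaking ties.

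### 3.2 The doubly regressing surrogate

Let $c_{im}=2\mathbb I(s_i\in W_m)-1$, and let $u_{\mathbf v}$ be the vector $(\mathbf v^\top c_i)_{i\le n}$ minus its mean. Expanding the squares in the definition of Kim et al. gives
$$\mathrm{DR}^2(f,\mathbf v,g)=\frac{2\langle u_{\mathbf v},z_g\rangle}{|u_{\mathbf v}|^2}.\tag{1}$$
Maximizing $|\mathrm{DR}^2|$ over $g$ is therefore one fit, and updating $\mathbf v$ uses only the returned scores. With exact discriminator steps, the adversary of DRAF is an auditor.

**Proposition 3.1.** *If the contrasts are linearly dependent and $\Delta_n>0$, then $|\mathrm{DR}^2(f,\mathbf v,g)|$ is unbounded over $g\in\mathcal G$ and unit vectors $\mathbf v$ with $u_{\mathbf v}\ne0$.*

The collection recommended for DRAF contains the first- and second-order marginals. Its contrasts are dependent, because a first-order marginal is the disjoint union of two second-order ones. The upper bound of Kim et al. is thus valid but vacuous there. This does not contradict their experiments, in which the learned $\mathbf v$ stays near a vertex.

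The following sections bound what any repair can achieve. All proofs are in Appendix A.

## 4 Samples versus discriminators

### 4.1 The optimal trade-off

In this section the sample is i.i.d. and the auditor knows the law $P_S$ of the attributes. A *test* accepts with probability at least $2/3$ if $\Delta(f)=0$, and rejects with probability at least $2/3$ if $\Delta(f)\ge\varepsilon$.

Let $n^*$ be the least sample size at which a test exists for every $(P_S,\mathcal W,\mathcal G)$ such that:

- $|\mathcal G|\le N$ and $|\mathcal W|\le M$;
- every $W\in\mathcal W$ has mass in $[\gamma,1-\gamma]$;
- the functions $\mathbb I_W-P_S(W)$ span a subspace $\mathcal V\subset L^2(P_S)$ of dimension at most $r$.

**Theorem 4.1.** *Let $\gamma,\varepsilon\in(0,1/2]$ and $\log N\ge C_0\log^2(M/\gamma\varepsilon)$. Then*
$$c\,\Phi\,\frac{\log N}{\gamma\varepsilon^2}\le n^*\le C\,\Phi\,\frac{\log N}{\gamma\varepsilon^2},\qquad \Phi=\max\Big\{1,\min\Big\{\frac MT,\frac r{\log eT}\Big\}\Big\}.$$
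*The upper bound uses non-adaptive targets.*

Exhaustive search has $\Phi=1$, while a single fit has $\Phi=r$. Staying within a constant of the sample size of exhaustive search requires $T=\Omega(M)$ or $T=e^{\Omega(r)}$.

The trade-off also holds on the standard collection of marginals.

**Corollary 4.2.** *Let $S$ be uniform on $\{0,1\}^q$ with $q\ge3$, and let $\mathcal W$ consist of all first- and second-order marginals. Suppose $T\le q^2$, $\varepsilon\le1/2$ and $\log N\ge C_0\log^4(q/\varepsilon)$. In the worst case over $|\mathcal G|\le N$, the sample size necessary and sufficient for a test is*
$$\Theta\Big(\frac{q^2\log N}{T\varepsilon^2}\Big).$$

### 4.2 Algorithm: the pooled test

Let $\varphi_m$ be $\mathbb I_{W_m}-P_S(W_m)$ scaled to unit norm in $L^2(P_S)$. Let $\tau=c\varepsilon\sqrt{\gamma/\Phi}$ with $c$ sufficiently small.

1. If $M/T\le r/\log eT$, split $[M]$ into $T$ pools of size at most $\lceil M/T\rceil$. Let $G_t=\sum\zeta_m\varphi_m$, summed over pool $t$, with independent standard normal $\zeta_m$. Otherwise, let $G_1,\dots,G_T$ be independent standard Gaussian vectors in $\mathcal V$.
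2. Put $u_t=G_t/\|G_t\|$ and fit the target $\mathbf u_t=(u_t(s_i))_{i\le n}$.
3. Reject if some $t$ has $h(\mathbf u_t)\ge n\tau/2$ and $|\mathbf u_t|^2\le20n$.

## 5 Distortion versus discriminators

We now fix the sample and ask how closely a surrogate can track $\Delta_n$.

### 5.1 Estimates

An auditor is an *estimate with distortion $A$* if, for every $f$ and $\mathcal G$, its output $D$ satisfies $\Delta_n\le D\le A\Delta_n$ with probability at least $2/3$. Let $A_{\rm est}$ be the best distortion, in the worst case over samples and collections of at most $M$ subsets with rank at most $r$.

**Theorem 5.1.** *Let $\Psi=\min\{M/T,\ \sqrt r+r/T\}$. Then $A_{\rm est}\le C\Psi$. If $M\le r^\kappa$, then $A_{\rm est}\ge c\Psi/\kappa$.*

For fixed $\kappa$, the distortion falls from $r$ to $\sqrt r$ over the first $\sqrt r$ fits. It then stays at that order until $T\asymp M/\sqrt r$.

### 5.2 Certificates

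A *certificate* is an estimate that satisfies $D\ge\Delta_n$ for every value of its random seed. This is the guarantee sought by Kim et al. Define $A_{\rm cert}$ in the same way as $A_{\rm est}$.

**Theorem 5.2.** *(i) On any collection whose rank exceeds $T$, no certificate has finite distortion.*

*(ii) If $5r\le T\le M$, then*
$$c\Big(1+\sqrt{\frac{r(1-T/M)}{\log(eM/r)}}\Big)\le A_{\rm cert}\le C\Big(1+\sqrt{r(1-T/M)}\Big).$$

The lower bounds so far use models with many outputs. Those on distortion extend to the model type and discriminators used in the DRAF experiments.

**Proposition 5.3.** *Suppose targets must lie in $V$, as in DRAF. Then the lower bounds of Theorems 5.1 and 5.2(ii) hold, up to constants, for scalar $f$ and for $\mathcal G$ the pointwise closure of the maps $t\mapsto\operatorname{sigmoid}(at+b)$. The samples used may be exponentially large, and the gaps exponentially small.*

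## 6 Concluding Remarks

In the worst case, an auditor that uses substantially fewer fits than there are subsets pays in samples or in distortion. Adaptive choice of targets does not improve the rates of Theorems 4.1 and 5.1, since non-adaptive targets attain them.

These are bounds on access through fits, not on running time. For example, if scalar predictions can be read directly, sorting them computes the sigmoid supIPM exactly. We leave open the logarithmic gap in Theorem 5.2, the range $r\le T<5r$, and the testing rate for small discriminator classes.

## References

- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. IMRN, 2014. arXiv:1206.3993.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.
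- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. NeurIPS, 2024.
- F. Eisenbrand, T. Rothvoss, M. Russo, R. Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- A. Giannopoulos, M. Hartzoulaki. Random spaces generated by vertices of the cube. Discrete Comput. Geom., 2002.
- I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. FAccT, 2022.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.
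- M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML, 2018.
- K. Kim, K. Lee, J. Lee, D. Yang, Y. Kim. Doubly-regressing approach for subgroup fairness. ICLR, 2026. arXiv:2510.21091.
- K. Lee, H. Jeong, K. Kim, K. Lee, Y. Kim. COVAriance-induced fairness gap penalty for subgroup-fair clustering. arXiv:2607.18119, 2026.
- R. Lidl, H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
- S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. GAFA, 2007.
- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
- D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS, 2022.

# Appendix

## A Theoretical Studies

### A.1 Definitions and Cited Results

The *instance listing* $z_1,\dots,z_N\in[-1,1]^n$ has $f_i=(z_{1,i},\dots,z_{N,i})$, with the $N$ coordinate maps as discriminators. Ties go to the smallest index. For fixed samples we take $x_i=i$, so every list is realizable.

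A *signed $k$-average* of $y_1,\dots,y_L$ is a vector $\frac1k\sum_{a\in I}\pm y_a$ with $|I|=k$.

We use five published results.

**(F1)** (John's theorem with Batson et al., 2012; see Barvinok, 2014, equation (3.1.1).) Let $w_1,\dots,w_M$ span a space of dimension $d$. There are a Euclidean structure in which all $w_m$ have norm at most one, a set $J$ indexing at most $4d$ of them with norm exactly one, and weights $b_m>0$, such that $I\preceq\sum_{m\in J}b_m\,w_m\otimes w_m\preceq9I$.

**(F2)** (Haussler and Welzl, 1987.) For any law on $\mathbb R^n$, a sample of at least $C(n/p)\log(2/p)$ independent points meets every closed halfspace of mass at least $p$, with probability at least $0.99$.

**(F3)** (Foucart and Rauhut, 2013, Theorem 12.31.) Let $\chi_1,\dots,\chi_L$ be orthonormal in $L^2(P_S)$ and bounded by one. Let $n\ge Ck\log^4L$. With probability at least $1-L^{-\log^3L}$, every $k$-sparse $\lambda$ satisfies $\sum_{i\le n}\big(\sum_a\lambda_a\chi_a(s_i)\big)^2\le2n|\lambda|^2$.

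**(F4)** (Weil; Lidl and Niederreiter, 1997, Theorem 5.38.) If $P\in\mathbb F_{2^m}[x]$ has odd degree $d$, then $\big|\sum_x(-1)^{\operatorname{Tr}P(x)}\big|\le(d-1)2^{m/2}$.

**(F5)** (Kashin, Garnaev and Gluskin; for sign matrices see Mendelson et al., 2007.) For $r<M$, some $r\times M$ sign matrix has $|\lambda|\le\eta\|\lambda\|_1$ for all $\lambda$ in its kernel, where $\eta=C\sqrt{\log(eM/r)/r}$.

### A.2 Proofs

#### Proof of Proposition 3.1

Each $u_{\mathbf e_m}$ is a positive multiple of $w_m$, so some unit vector $\mathbf v_0$ has $u_{\mathbf v_0}=0$. Choose $m,g$ with $\langle w_m,z_g\rangle\ne0$. Put $\mathbf v_t=(\mathbf v_0+t\mathbf e_m)/|\mathbf v_0+t\mathbf e_m|$. By (1),
$$\mathrm{DR}^2(f,\mathbf v_t,g)=\frac{|\mathbf v_0+t\mathbf e_m|}{t}\,\mathrm{DR}^2(f,\mathbf e_m,g),$$
which is unbounded as $t\downarrow0$. ∎

#### Proof of Theorem 4.1: upper bound

We show that the pooled test works when $n\ge168\log(6NT)/\tau^2$. This suffices because $T\le M\le N$.

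*Fair models.* Condition on the functions $u_t$ and fix $t,g$. The variables $Y_i=u_t(s_i)g(f_i)$ are independent with $\mathbb EY_i^2\le1$. They have mean zero, since $u_t\in\mathcal V$ and $\Delta(f)=0$.

We use the self-normalization argument of Bercu and Touati (2008). The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives
$$\mathbb E\exp\Big(\lambda\sum_iY_i-\frac{\lambda^2}2\sum_iY_i^2\Big)\le e^{n\lambda^2/2}.$$
Since $\sum_iY_i^2\le|\mathbf u_t|^2$, Markov's inequality with $\lambda=\pm\tau/42$ yields
$$\Pr\Big(\Big|\sum_iY_i\Big|\ge\frac{n\tau}2,\ |\mathbf u_t|^2\le20n\Big)\le2e^{-n\tau^2/168}.$$
A union bound over $t$ and $g$ bounds the rejection probability by $1/3$.

*Unfair models.* Let $g$ have gap at least $\varepsilon$ on $W_m$, and let $p=P_S(W_m)$. Define $\xi\in\mathcal V$ by $\langle u,\xi\rangle=\mathbb E[u(S)g(f)]$ for $u\in\mathcal V$. Then
$$|\langle\varphi_m,\xi\rangle|\ge\varepsilon\sqrt{p(1-p)}\ge\theta:=\varepsilon\sqrt{\gamma/2}.$$
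We claim that, with probability at least $0.92$, some $t$ has $|\langle u_t,\xi\rangle|\ge\tau$.

In the first design, take the pool containing $m$. The normal variable $\langle G_t,\xi\rangle$ has standard deviation at least $\theta$, so its modulus is at least $\theta/20$ with probability at least $0.96$. By Markov's inequality, $\|G_t\|^2\le25\lceil M/T\rceil$ with probability at least $0.96$. The claim follows.

In the second design, $\|\xi\|\ge\theta$. Let $t$ maximize the modulus of $a_t=\langle G_t,\xi\rangle/\|\xi\|$. These are $T$ independent standard normals, so $a_t^2\ge c\log eT$ with probability at least $0.96$. The components of the $G_t$ orthogonal to $\xi$ are independent of $a_1,\dots,a_T$. The selected one therefore has squared norm at most $25r$ with probability at least $0.96$. On both events,
$$\langle u_t,\xi\rangle^2\ge\frac{\theta^2a_t^2}{a_t^2+25r}\ge c\,\theta^2\min\Big\{1,\frac{\log eT}r\Big\},$$
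which proves the claim.

Condition on the design and fix such a $t$. Markov's inequality gives $|\mathbf u_t|^2\le20n$ with probability at least $0.95$. Chebyshev's inequality gives $|\sum_iY_i|\ge n\tau/2$ with probability at least $1-4/(n\tau^2)\ge0.98$. The test rejects with probability at least $0.85$. ∎

#### Proof of Theorem 4.1: lower bound

Suppose $n\le\Phi\log N/(8000\gamma\varepsilon^2)$. For large $C_0$ this implies $n\le\sqrt N$. Put
$$k=\lceil M/10T\rceil,\qquad \ell=\log eT,\qquad m=\min\{r-1,\lceil k\ell\rceil\}.$$

*Step 1: a sign matrix.* There is $H\in\{\pm1\}^{M\times m}$ such that every signed $k$-average of its rows has squared norm at most $24\ell$.

To see this, choose $H$ uniformly. A sum $Y$ of $k$ independent signs satisfies $\mathbb Ee^{Y^2/4k}\le\sqrt2$. A fixed signed average therefore fails with probability at most $2^{m/2}e^{-6k\ell}$. There are at most $(2eM/k)^k\le(20eT)^k\le e^{4k\ell}$ signed averages. Since $m\le2k\ell$, the total failure probability is less than one.

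*Step 2: the population.* Let $S$ take $2m$ values labelled $(p,\pm)$, $p\le m$, each with probability $\gamma/m$. Put the remaining mass on one further value $*$. Define
$$\chi_a(p,\pm)=\pm H_{ap},\qquad\chi_a(*)=0,\qquad W_a=\{\chi_a=1\}.$$
Each $W_a$ has mass $\gamma$. Since $\mathbb I_{W_a}=(\mathbb I_{S\ne *}+\chi_a)/2$, we have $\dim\mathcal V\le m+1\le r$.

Let $X$ be uniform on $\{\pm1\}^{N-1}$ and independent of $S$. Use the coordinate maps as discriminators, with ties going to the smallest index, and set
$$f^{(0)}(x,s)=(x,0),\qquad f^{(a)}(x,s)=(x,\varepsilon\chi_a(s)).$$
Then $\Delta(f^{(0)})=0$. Also $\Delta(f^{(a)})\ge\varepsilon$, because $\chi_a=1$ on $W_a$ and $\chi_a\le0$ elsewhere.

*Step 3: noise masks the last coordinate.* Let $y_a=(\varepsilon\chi_a(s_i))_{i\le n}$. Let $\nu_p$ count the sample points of type $(p,+)$ or $(p,-)$. We have $\mathbb Ee^{\nu_p}\le e^{4\gamma n/m}$ and $\mathbb E\sum_p\nu_p=2\gamma n$. With probability at least $0.98$,
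$$\max_p\nu_p\le4\gamma n/m+\log(100m),\qquad\sum_p\nu_p\le200\gamma n.$$
Let $y$ be a signed $k$-average of the $y_a$. Then $\|y\|_\infty\le1/2$, and Step 1 gives
$$|y|^2\le\varepsilon^2\min\Big\{24\ell\max_p\nu_p,\ \sum_p\nu_p\Big\}.$$
If $\Phi>1$, use the first bound and $m/\ell\ge\Phi/10$. If $\Phi=1$, use the second. In either case, for large $C_0$,
$$|y|^2\le\frac{960\gamma n\varepsilon^2}\Phi+6\ell\log(100M)\le\frac14\log N.$$
By Lemma A.2, with overall probability at least $0.97$, all these averages lie in the convex hull of the first $N-1$ score vectors.

*Step 4: conclusion.* Draw $a$ uniformly from $[M]$. Run the auditor on $f^{(0)}$ and $f^{(a)}$ with the same sample and seed. By Lemma A.1, the outputs differ with probability at most $0.03+0.1$. For a test they would differ with probability at least $1/3$. ∎

#### Proof of Corollary 4.2

The upper bound is that of Theorem 4.1, with $M=2q^2$ and $\gamma=1/4$.

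For the lower bound, let $\chi_1,\dots,\chi_L$ be the parities of one or two attributes, so $L=q(q+1)/2$. Define $f^{(a)}$ and $y_a$ as above. Some $W\in\mathcal W$ has $\chi_a=1$ throughout. Since $\chi_a$ has mean zero, it has negative mean off $W$, and so $\Delta(f^{(a)})\ge\varepsilon$.

Put $k=\lceil L/10T\rceil$. Apply (F3) after extending the sample, if necessary, to size $\lceil Ck\log^4L\rceil$. With probability at least $0.99$, every signed $k$-average $y$ of the $y_a$ satisfies
$$|y|^2\le2\varepsilon^2n/k+C\log^4L.$$
If $n\le cq^2\log N/(T\varepsilon^2)$, this is at most $\frac14\log N$, and $n\le\sqrt N$. Lemmas A.2 and A.1 finish the proof as in Step 4. ∎

#### Proof of Theorem 5.1

*Upper bound.* Every $v\in B$ has $h(v)\le\Delta_n$. It suffices to draw $v_1,\dots,v_T\in B$ such that $\max_th(v_t)\ge\Delta_n/A$ with probability at least $2/3$, and output $A\max_th(v_t)$.

Assume $\Delta_n>0$. Fix a score vector $z$ attaining it, and put $a_m=\langle w_m,z\rangle$. For a pool $P\subset[M]$, write $a_P=(a_m)_{m\in P}$ and define
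$$v_P=\frac{\sum_{m\in P}\zeta_mw_m}{\sum_{m\in P}|\zeta_m|}\in B,$$
with independent standard normal $\zeta_m$ and $v_\emptyset=0$. If $P$ is chosen independently of $\zeta$, then
$$\Pr\Big(\Big|\sum_{m\in P}\zeta_ma_m\Big|\ge\frac{|a_P|}{10}\Big)\ge0.92.\tag{2}$$

*Equal pools.* Split $[M]$ into $T$ pools of size at most $\lceil M/T\rceil$. One has $|a_P|\ge\Delta_n$, and its denominator is at most $10\lceil M/T\rceil$ with probability at least $0.9$. With (2), this gives $A=100\lceil M/T\rceil$.

*Graded pools.* Assume first that $T\le\sqrt r$. Take $J$ from Lemma A.3, so that $b:=|a_J|\ge\Delta_n/3$. Independently place each $m\in J$ in pool $P_t$ with probability $(2t-1)/T^2$. We claim that, with probability at least $0.92$,
$$|a_{P_t}|\ge\frac{tb}{13T}\quad\text{for some }t.\tag{3}$$
Call $m\in J$ *light* if $|a_m|\le b/10T$, and *heavy* otherwise.

Suppose the light indices carry at least half of $b^2$. Their contribution to $|a_{P_1}|^2$ has mean $\mu\ge b^2/2T^2$. Its variance is at most $\mu b^2/100T^2\le\mu^2/50$. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $0.92$, which gives (3) with $t=1$.

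Otherwise the heavy indices carry at least half of $b^2$. For heavy $m$, put
$$t_m=\lceil3T|a_m|/b\rceil\le13T|a_m|/b.$$
Index $m$ lands in a pool numbered at most $t_m$ with probability at least $\min\{1,9a_m^2/b^2\}$. Some heavy index does so with probability at least $1-e^{-9/2}$, and its pool satisfies (3).

It remains to bound the denominators $D_t=\sum_{m\in P_t}|\zeta_m|$. Put $\beta_t=4r(2t-1)/T^2\ge4(2t-1)$. Since $\mathbb Ee^{|\zeta_m|}<3$, we have $\mathbb Ee^{D_t}\le e^{2\beta_t}$. Outside an event of probability $\sum_te^{-\beta_t}<0.02$, every $t$ therefore has $D_t\le3\beta_t\le24rt/T^2$.

Apply (2) to the first pool satisfying (3). With probability at least $0.82$,
$$h(v_{P_t})\ge\frac{tb}{130T}\cdot\frac{T^2}{24rt}\ge\frac{T\Delta_n}{9360\,r}.$$
If $T>\sqrt r$, use only $\lfloor\sqrt r\rfloor$ fits. The better of the two designs has distortion $O(\Psi)$.

*Lower bound.* Let $\chi_1,\dots,\chi_L\in\{\pm1\}^n$ each sum to zero, with $|\langle\chi_a,\chi_b\rangle|\le\mu n$ for $a\ne b$. Use them as $L$ binary attributes and let $W_a=\{\chi_a=1\}$. Then $w_a=2\chi_a/n$.

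Put $k=\lceil L/10T\rceil$. List all signed $k$-averages of the $\chi_a$, followed by either $0$ or one $\chi_a$. In the first case $\Delta_n\le2(1/k+\mu)$, and in the second $\Delta_n\ge2$. If $A(1/k+\mu)<1$, checking whether $D<2$ distinguishes the cases with probability at least $2/3$. This contradicts Lemma A.1, so
$$A_{\rm est}\ge(10T/L+\mu)^{-1}.\tag{4}$$
The $r$ coordinate functions on $\{\pm1\}^r$ have $\mu=0$, and give $A_{\rm est}\ge r/10T$.

Next choose $m$ with $r/2<2^m\le r$, and let $d=\lceil2\kappa\rceil$. Since $2^m\ge\sqrt r$, there are at least $r^\kappa\ge M$ polynomials $P(x)=\sum_{j=1}^d\alpha_jx^{2j-1}$ over $\mathbb F_{2^m}$. For $M$ of them, take the vector $((-1)^{\operatorname{Tr}P(x)})_x$ followed by its negative.

These vectors each sum to zero, and they have rank at most $r$. The difference of two distinct polynomials has odd degree at most $2d-1$, so (F4) allows $\mu=6\kappa/\sqrt r$. By (4),
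$$A_{\rm est}\ge\frac12\min\Big\{\frac M{10T},\frac{\sqrt r}{6\kappa}\Big\}.$$
The two bounds imply the result, since $\Psi\le r/T+\min\{M/T,\sqrt r\}$. ∎

#### Proof of Theorem 5.2

*(i)* On the instance listing $(0,0)$, fix a seed that gives $D=0$. As $\dim V>T$, some nonzero $z\in V\cap[-1,1]^n$ is orthogonal to all targets of this run. The instance listing $(0,z)$ gives the same answers and the same output, but has $\Delta_n>0$.

*(ii), upper bound.* Take $v_1,\dots,v_T$ and $A$ from Lemma A.4, and output $A\max_th(v_t)$.

*(ii), lower bound.* Stack the matrix in (F5) on its negative and use the columns as attributes. The contrasts have rank at most $r$, and
$$\sum_a\lambda_aw_a=0\quad\Longrightarrow\quad|\lambda|\le\eta\|\lambda\|_1.\tag{5}$$
Consider a certificate with distortion $A\ge1$. Let $B^\circ=\{z\in V:\max_a|\langle w_a,z\rangle|\le1\}$. Choose a rational $\rho>0$ with $2A\rho B^\circ\subset[-1,1]^n$.

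List the vertices of $\rho B^\circ$, followed by $0$. This instance has $\Delta_n=\rho$, so some seed gives $D\le A\rho$. Project the targets of that run onto $V$. Rescale the nonzero projections so that $\max_{z\in B^\circ}|\langle v_t,z\rangle|=1$. By polarity, the resulting vectors $v_t$ lie in $B$.

Suppose some $z\in V$ has $\max_t|\langle v_t,z\rangle|\le1$ and $\max_a|\langle w_a,z\rangle|>A$. After shrinking $z$, we may assume the latter maximum is at most $2A$. Replacing the final $0$ by $\rho z$ changes no answer but makes $\Delta_n>D$, a contradiction. Comparing support functions, we conclude that
$$B\subset A\operatorname{conv}\{\pm v_t\}.\tag{6}$$

We can thus write $v_t=\sum_a\beta_{ta}w_a$ and $w_a=\sum_t\alpha_{at}v_t$, where the rows of $\beta$ and $\alpha$ have $\ell_1$ norms at most $1$ and $A$ respectively. Each row of $Z=I_M-\alpha\beta$ is a linear dependency among the $w_a$, with $\ell_1$ norm at most $A+1$. Moreover, $Z$ is the identity on $\ker\beta$, which has dimension at least $M-T$. By (5),
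$$M-T\le\|Z\|_F^2\le M\eta^2(A+1)^2.$$
Together with $A\ge1$, this proves the bound. ∎

#### Proof of Proposition 5.3

Consider a list $z_1,\dots,z_N$ for which all $Q(1+z_{b,i})/2$ are integers. Replace individual $i$ by copies $(i,b,j)$, $b\le N$, $j\le Q$, all with attribute $s_i$. Give a copy the prediction $2b-1$ if $j\le Q(1+z_{b,i})/2$, and $2b$ otherwise.

A permitted target has value $u_i/NQ$ on the copies of $i$, for some $u$ in the original space $V$. In particular it sums to zero. Members of $\mathcal G$ are monotone with values in $[0,1]$, and they realize every threshold indicator on the sample. Some $\mathbb I(f\le\theta)$ with $\theta\in[2N]$ is therefore optimal. Let the fit return the lowest such threshold.

Even thresholds have inner product zero with the target, while threshold $2b-1$ has inner product $\langle u,z_b\rangle/2N$. The vector $z_N$ affects the scores of threshold $2N-1$ only. The listed instance is thus reproduced with all gaps divided by $2N$, and Lemma A.1 applies unchanged. For Theorem 5.1, take $Q=2k$.

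For Theorem 5.2(ii), $Q$ must be fixed before the planted vector is known. Choose it so that the grid contains the rational vertices of $\rho B^\circ$. Make it also large enough that rounding to the grid changes inner products with members of $B$ by at most $\rho/2$.

If $z\in V$ had $\max_t|\langle v_t,z\rangle|\le1/2$ and $\max_a|\langle w_a,z\rangle|=A+1$, planting the rounding of $\rho z$ would give the same contradiction as before. Hence (6) holds with $2(A+1)$ in place of $A$, and the rest of the proof is unchanged. ∎

### A.3 Technical Lemmas

**Lemma A.1 (Masking).** *Let $k=\lceil L/10T\rceil$. Suppose every signed $k$-average of $y_1,\dots,y_L$ lies in $\operatorname{conv}\{\pm z_1,\dots,\pm z_{N-1}\}$. Fix the sample and the auditor's seed. For at least $9L/10$ indices $a$, the output on the list $(z_1,\dots,z_{N-1},y_a)$ equals the output on $(z_1,\dots,z_{N-1},0)$.*

*Proof.* Say that $u$ *exposes* $a$ if $|\langle u,y_a\rangle|>\max_{b<N}|\langle u,z_b\rangle|$. If $u$ exposed $k$ indices, their average with signs $\operatorname{sign}\langle u,y_a\rangle$ would lie outside the convex hull. Each target therefore exposes at most $k-1$ indices.

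The targets used on the list ending in $0$ expose at most $(k-1)T<L/10$ indices in total. For every other $a$, induction on the fits shows that the two runs have identical targets and answers. ∎

The next lemma is a form of a theorem of Giannopoulos and Hartzoulaki (2002). We include a proof for the constants used above.

**Lemma A.2.** *Let $N\ge C$ and $n\le\sqrt N$. With probability at least $0.99$, the convex hull of $N-1$ independent uniform points of $\{\pm1\}^n$ contains every $y$ with $\|y\|_\infty\le\frac12$ and $|y|^2\le\frac14\log N$.*

*Proof.* Fix such a $y$ and any $u\ne0$. Let $P$ be the uniform law on the cube, and let $Q$ be the product law with mean $y$. Under $Q$, the variable $Z=\langle u,z-y\rangle$ is centered. Write $\sigma^2$ for its variance.

Each coordinate satisfies $\mathbb E(z_i-y_i)^4=(1-y_i^2)(1+3y_i^2)\le3(1-y_i^2)^2$, so $\mathbb EZ^4\le3\sigma^4$. The Hölder and Cauchy–Schwarz inequalities give
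$$\sigma/\sqrt3\le\mathbb E|Z|=2\,\mathbb EZ_+\le2\sigma\sqrt{Q(Z\ge0)}.$$
Thus $Q(Z\ge0)\ge1/12$. Since $\mathbb E_P(dQ/dP)^2=\prod_i(1+y_i^2)\le N^{1/4}$, Cauchy–Schwarz yields $P(Z\ge0)\ge N^{-1/4}/144$.

By (F2), with probability at least $0.99$, a sample of $O(N^{3/4}\log N)\le N-1$ points meets all these halfspaces, for all $u$ and $y$ simultaneously. No such $y$ can then be strictly separated from the hull. ∎

**Lemma A.3.** *If $\dim V\le r$, there is $J\subset[M]$ with $|J|\le4r$ such that, for all $z$,*
$$\max_m\langle w_m,z\rangle^2\le9\sum_{m\in J}\langle w_m,z\rangle^2.$$

*Proof.* Use (F1). Its upper inequality forces $b_m\le9$. In that Euclidean structure, the functional $\langle\cdot,z\rangle$ on $V$ has squared norm at least the left side. By the lower inequality, its squared norm is at most $\sum_{m\in J}b_m\langle w_m,z\rangle^2$. ∎

**Lemma A.4 (Pruning).** *If $\dim V\le r$ and $5r\le T\le M$, there are $v_1,\dots,v_T\in B$ such that*
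$$B\subset A\operatorname{conv}\{\pm v_t\},\qquad A\le C\big(1+\sqrt{r(1-T/M)}\big).$$

*Proof.* Let $k=M-T$. The case $k=0$ is trivial. If $T<24k$, then $k/M>1/25$, and the vectors of Lemma A.3 give $A=6\sqrt r$.

Otherwise put $b=\lfloor T/6k\rfloor\ge4$ and $d=\lceil4r/b\rceil$. Then $4r\le db\le4r+b\le T$. From the first $T$ indices, form at least $T/(2db)$ disjoint groups, each made of $d$ blocks of size $b$.

*Finding dependencies.* Fix a group, and let $E\subset\mathbb R^{db}$ be the space of linear dependencies among its contrasts. For each block $l$, let $\sigma_l$ have independent random signs on that block and zeros elsewhere.

Let $\Pi_l$ be the orthogonal projection onto the vectors of $E$ that are orthogonal to every $\sigma_{l'}$ with $l'\ne l$. Let $\Pi_*$ project onto the vectors of $E$ orthogonal to all $d$ sign vectors. Then $\Pi_l\succeq\Pi_*$, and $\Pi_l$ is independent of $\sigma_l$. Hence
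$$\mathbb E\sum_l|\Pi_l\sigma_l|^2=\mathbb E\sum_l\ \sum_{i\in\text{block }l}(\Pi_l)_{ii}\ge\mathbb E\operatorname{tr}\Pi_*\ge db-r-d\ge\frac{db}2.$$
Fix signs for which the sum is at least $db/2$. Each term is at most $b$, so at least $d/3$ blocks have $|\Pi_l\sigma_l|^2\ge b/4$. Call these blocks *good*. For a good block, $\lambda_l=\Pi_l\sigma_l/|\Pi_l\sigma_l|^2$ satisfies
$$\lambda_l\in E,\qquad\langle\lambda_l,\sigma_{l'}\rangle=\mathbb I(l=l'),\qquad\|\lambda_l\|_1\le\sqrt{db}\cdot\frac2{\sqrt b}=2\sqrt d.\tag{7}$$

*Encoding the omitted contrasts.* The groups contain at least $T/6b\ge k$ good blocks in total. Assign each $j>T$ its own good block $l(j)$, and set
$$v_i=\tfrac12\big(w_i+\sigma_{l(j),i}\,w_j\big)\quad\text{for }i\text{ in block }l(j).$$
For all other $i\le T$, set $v_i=w_i/2$. Every $v_i$ lies in $B$.

Summing over the group containing $l(j)$ and using (7) gives $\sum_i\lambda_{l(j),i}\,v_i=w_j/2$. So each $w_j$ with $j>T$ lies in $4\sqrt d\operatorname{conv}\{\pm v_t\}$. By the definition of $v_i$, each $w_i$ with $i\le T$ then lies in $(2+4\sqrt d)\operatorname{conv}\{\pm v_t\}$.

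Finally, $b\ge2T/(15k)$ gives $d\le1+30rk/T$, and $T\ge24M/25$. This proves the bound on $A$. ∎
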